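# A Coupling Proof for Low Dimensional Sampling under Reconstructed Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banerjee and Bhattacharyya (2026) bound the Wasserstein error of a Metropolis–Hastings sampler for a Gibbs law on an unknown compact manifold, when the constraint is replaced by a penalty on the distance to a reconstructed set. We give a short proof of their theorem by explicit couplings. It uses no Poincaré inequality, elliptic equation, Benamou–Brenier formula or second-order expansion. It also removes the restrictions on the penalty strength and the reconstruction error, and one term of the bound. Separately, the confidence level in their theorem comes from an imported tail estimate for the reconstruction. We prove that estimate when the tuning parameter is at most $1/2$. For larger parameters we show that it is false and give the sharp replacement.

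## 1 Introduction

Let $M\subset\mathbb R^D$ be a compact connected manifold that is known only through a point cloud. The goal is to sample from

$$\pi_M(dy)\propto e^{-g(y)}\,\mathrm{Vol}_M(dy).$$

Banerjee and Bhattacharyya (2026), cited below as [BB], build a compact set $\widehat M_N$ from the cloud. They then run a random-walk Metropolis–Hastings (RWMH) chain for the ambient density proportional to $e^{-g-\kappa\Psi/2}$, where $\Psi$ is a capped squared distance to $\widehat M_N$. If $\widehat M_N$ is within Hausdorff distance $\Delta$ of $M$, their main theorem gives a Wasserstein error of order

$$\varepsilon=\kappa^{-1/2}+\Delta\sqrt\kappa,$$

plus a term that decays geometrically along the chain.

The penalized law, projected onto $M$, has density $1+O(\varepsilon)$ with respect to $\pi_M$. The difficulty is to deduce a $W_2$ error of order $\varepsilon$, since carrying the surplus mass directly to the deficit costs $\sqrt\varepsilon$.

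The circle shows how to do better. Cut it into $n$ equal arcs, and suppose that the mass $1/n$ of one arc must be added to the opposite arc. A direct move costs about $n^{-1/2}$. If instead each arc along the way hands its contents to the next, the result is the same and no point moves farther than $2\pi/n$. Our proof performs this shift along a random curve in $M$.

**Technical Developments:**

1. *Transport by a shift.* The passage from densities to $W_2$ is a telescoping sum (Lemma 1) along a random polygonal curve drawn in charts (Lemma 2). For this step [BB] use the spectral gap of the Laplace–Beltrami operator, the Holley–Stroock perturbation argument, the Lax–Milgram theorem and the Benamou–Brenier formula.

2. *One first-order estimate.* The desired bound is trivial unless $\varepsilon$ is small. In that case the single estimate (A.2) controls the normalizing constant, the projected density and the normal displacement. It replaces the curvature expansion, the Gaussian envelopes and the separate lower bound on the fibers in [BB].

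The stationary bound is proved in full in Sections A.4–A.6. Section 5 is independent of this simplification: it corrects a result on the reconstruction that [BB] quote from the literature.

## 2 Background and Related Literature

Penalization by squared distance was analyzed for convex bodies by Brosse et al. (2017). For smooth Gibbs laws concentrating on manifolds, Hasenpflug et al. (2024) obtain Wasserstein rates by projecting along a tubular neighborhood. The treatment of a rough reconstructed set is due to [BB]. We keep their idea of working only in the normal coordinates of the true manifold, and their Doeblin minorization of the chain.

Estimates like Lemma 1 are known. García Trillos and Slepčev (2015, Theorem 1.2) prove one on Lipschitz domains, by dyadic subdivision and an induction over subdomains. García Trillos et al. (2020) carry that method to manifolds through Voronoi cells.

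Our proof of Lemma 1 draws on two other ideas. Wolansky (2017) shifts mass along chains of Lipschitz curves, using one-dimensional quantile couplings. Lott and Villani (2007) use random curves with independent endpoints and bounded intermediate densities to prove Poincaré inequalities. Along curves of the second kind, the shift becomes a finite sum.

The estimator is due to Divol (2021). Like [BB], we rely on that paper for its basic properties.

## 3 Model and notation

We use the model of [BB]. Write $d_A$ for the distance to a set $A$, $d_H$ for the Hausdorff distance and $B(x,t)$ for an open ball. The Wasserstein distance $W_2$ has the Euclidean cost of $\mathbb R^D$. Constants $c,C>0$, and those implied by $O(\cdot)$, depend only on the fixed model.

**Assumption 1 (Manifold and observations).** $M\subset\mathbb R^D$ is a compact connected $C^2$ submanifold without boundary, of dimension $1\le d<D$ and reach $\tau\ge\tau_0>0$. The observations $\mathcal X_N=\{X_1,\dots,X_N\}$ are i.i.d. with law $\mu_M=\mathrm{Vol}_M/\mathrm{Vol}_M(M)$.

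Put $q=D-d$, and let $P_M$ be the nearest-point projection onto $M$.

**Reconstruction of the constraint set.** Let $\mathrm{rad}(S)$ be the radius of the smallest closed ball containing $S$. Define

$$\mathrm{Conv}(t)=\bigcup_{\varnothing\ne S\subseteq\mathcal X_N,\ \mathrm{rad}(S)\le t}\mathrm{conv}(S),\qquad h(t)=d_H(\mathrm{Conv}(t),\mathcal X_N).$$

Fix $0<\lambda<3^{-1/d}$. Among the positive radii of subsets of $\mathcal X_N$, let $t_\lambda$ be the smallest $t$ with $h(t)\le\lambda t$, or $\infty$ if there is none. The estimator is the nonempty compact set $\widehat M_N=\mathrm{Conv}(t_\lambda)$. For $\Delta_N>0$, put

$$\mathcal E_N=\{d_H(\widehat M_N,M)\le\Delta_N\}.$$

The probability of this event is controlled by a tail estimate of the form

$$\mathbb P\Big\{d_H(\widehat M_N,M)>C_H\Big(\frac{\log N}{N}\Big)^{2/d}\Big\}\le p_N,\qquad N\ge N_0.\tag{3.1}$$

**Proposition 1 (Reconstruction event).** *Under Assumption 1, there are constants $C_H,C_P,N_0$ such that (3.1) holds with*

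$$p_N=\begin{cases}C_P(\log N)^{d-1}N^{-2},&\lambda\le1/2,\\ C_PN^{-1},&\lambda>1/2.\end{cases}$$

In [BB], (3.1) is stated with $p_N=C_P(\log N)^{\max\{d-1,2\}}N^{-2}$ for every $\lambda<3^{-1/d}$. Proposition 1 gives this for $\lambda\le1/2$. For $\lambda>1/2$, Theorem 3 shows that no such constants exist.

**Assumption 2 (Enclosure).** $M\subseteq\overline B(z_0,R_0)$ for known $z_0$ and $R_0$.

Fix $0<2r<\tau_0$. Let $K=\overline B(z_0,R_0+3r)$, with diameter $L_K$ and volume $|K|$. Let $\chi$ be a nondecreasing $C^2$ function that is the identity on $[0,r^2]$ and is constant on $[4r^2,\infty)$. For a nonempty compact set $A$, the penalty is $\Psi_A=\chi(d_A^2)$.

**Assumption 3 (Potential and target).** The potential $g$ is $C^2$ near $K$. The target is $\pi_M=Z_M^{-1}e^{-g}\,\mathrm{Vol}_M$, where $Z_M$ is the normalizing constant.

## 4 Algorithm and Main Results

For $\kappa>0$ and a nonempty compact set $A$, define the probability measure

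$$\nu_{A,\kappa}(dx)\propto\mathbf 1_K(x)\,e^{-g(x)-\kappa\Psi_A(x)/2}\,dx.$$

When $A=\widehat M_N$, write $\widehat\nu_{N,\kappa}$ for this law and $f$ for the unnormalized density on the right.

**Random-walk Metropolis–Hastings.** Let $q_\sigma$ be the density of $\mathcal N(0,\sigma^2I_D)$. From $x\in K$, propose $y$ with density $q_\sigma(y-x)$. Move to $y$ with probability $\min\{1,f(y)/f(x)\}$, and otherwise stay at $x$. Call this kernel $P_{N,\kappa}$, and set

$$\underline\varepsilon_{\kappa,\sigma}=|K|(2\pi\sigma^2)^{-D/2}\exp\Big\{-\frac{L_K^2}{2\sigma^2}-\mathrm{osc}_K(g)-\frac\kappa2\chi(4r^2)\Big\},$$

where $\mathrm{osc}_K(g)=\sup_Kg-\inf_Kg$. Given any $C_H,N_0,p_N$ satisfying (3.1), the sample-size condition is

$$N\ge N_0,\qquad C_H\Big(\frac{\log N}{N}\Big)^{2/d}\le\Delta_N,\qquad p_N\le\alpha_N.\tag{4.1}$$

**Theorem 1 (Finite-time approximation of the manifold target).** *Under Assumptions 1–3, there is a fixed-model constant $C_M$ such that the following holds for all $\kappa,\sigma,\Delta_N>0$. The law $\widehat\nu_{N,\kappa}$ is the unique invariant probability measure of $P_{N,\kappa}$. On $\mathcal E_N$, for every initial law $\rho$ on $K$ and every integer $m\ge0$,*

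$$W_2(\rho P_{N,\kappa}^m,\pi_M)\le L_K(1-\underline\varepsilon_{\kappa,\sigma})^{m/2}+C_M\big(\kappa^{-1/2}+\Delta_N\sqrt\kappa\big).\tag{4.2}$$

*Under (4.1), this bound holds with probability at least $1-\alpha_N$.*

This contains Theorem 1 of [BB]. That theorem also assumes $\kappa\ge\kappa_0$, $\Delta_N\le r/4$ and $\Delta_N\sqrt\kappa\le1$, and its bound has the additional term $C_M\kappa^{q/4}e^{-\kappa r^2/64}$.

The proof has three parts:

1. **The stationary law.** Theorem 2 gives the second term of (4.2).
2. **The chain.** Proposition 2 gives uniqueness and the first term.
3. **The reconstruction.** Proposition 1 supplies the constants in (4.1).

The expected error rate of [BB] is unaffected by the correction to $p_N$.

**Corollary 1 (Rate in $N$).** *Under Assumptions 1–3, take $\Delta_N=C_H(\log N/N)^{2/d}$ and $\kappa=1/\Delta_N$. For every $\lambda<3^{-1/d}$ and $N\ge N_0$,*

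$$\mathbb E\,W_2(\rho P_{N,\kappa}^m,\pi_M)\le L_K(1-\underline\varepsilon_{\kappa,\sigma})^{m/2}+C\Big(\frac{\log N}{N}\Big)^{1/d}.$$

### 4.1 Approximation by the stationary law

**Theorem 2.** *Under Assumptions 1–3, there is a fixed-model constant $C_M$ such that, for every $\kappa>0$ and every nonempty compact set $A$ with $d_H(A,M)\le\Delta$,*

$$W_2(\nu_{A,\kappa},\pi_M)\le C_M\big(\kappa^{-1/2}+\Delta\sqrt\kappa\big).$$

The proof projects onto $M$ and applies the following lemma.

**Lemma 1 (Shift coupling).** *Let $\varepsilon>0$, and let $\mu$ be a probability measure with $(1-\varepsilon)\pi_M\le\mu\le(1+\varepsilon)\pi_M$. Then some coupling of $\mu$ and $\pi_M$ moves no point farther than $C\varepsilon$. In particular, $W_2(\mu,\pi_M)\le C\varepsilon$.*

The shift runs along a random curve whose law never concentrates.

**Lemma 2 (Random curve).** *There is a constant $L\ge1$, depending only on $M$ and $g$, with the following property. For every probability measure $\beta\le2\pi_M$, there is a random $L$-Lipschitz curve $\gamma:[0,1]\to M$ such that*

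$$\gamma_0\sim\beta,\qquad\gamma_1\sim\pi_M,\qquad\mathrm{law}(\gamma_t)\le L\pi_M\quad\text{for all }t.$$

### 4.2 Geometric convergence of the chain

**Proposition 2 (Uniform ergodicity).** *For every realization of $\widehat M_N$, the law $\widehat\nu_{N,\kappa}$ is the unique invariant probability measure of $P_{N,\kappa}$. For all $\rho$ and $m$,*

$$W_2(\rho P_{N,\kappa}^m,\widehat\nu_{N,\kappa})\le L_K(1-\underline\varepsilon_{\kappa,\sigma})^{m/2}.$$

## 5 Sharpness of the Reconstruction Probability

The reconstruction fails if the selected scale $t_\lambda$ is too small. [BB] bound the probability of this by quoting Divol (2021, Theorem 4.6). In the form quoted, that bound cannot hold for $\lambda>1/2$, a range that is allowed whenever $d\ge2$. Three very close, almost equally spaced, almost collinear observations can trigger the selector, and this happens with probability of order $1/N$. We therefore use the following theorem instead.

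Let $\theta$ be the volume of the unit ball of $\mathbb R^d$ divided by $\mathrm{Vol}_M(M)$, and put $\ell=(\log N/(\theta N))^{1/d}$.

**Theorem 3 (Early stopping of the selector).** *Suppose Assumption 1 holds, and fix $0<b<1/\lambda$. For all large $N$:*

1. *$\mathbb P\{t_\lambda\le b\ell\}$ is at most $CN^{-2}$ if $\lambda\le1/2$, and at most $CN^{-1}$ otherwise.*
2. *If $\lambda>1/2$, then $\mathbb P\{d_H(\widehat M_N,M)\ge cN^{-1/d}\}\ge c/N$.*

Thus the order $1/N$ in Proposition 1 is optimal for $\lambda>1/2$. This is a statement about the event $\mathcal E_N$; we make no claim about (4.2) outside that event.

## 6 Conclusion

The finite-time guarantee follows from three couplings: a common jump for the chain, a projection onto $M$, and a shift along a random curve. The constant $C_M$ now depends on a finite atlas of $M$, where in [BB] it depends on a Poincaré constant. It would be useful to bound it explicitly in terms of reach and volume.

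## A Appendix

### A.1 Proof of Proposition 1

Write $\delta=d_H(\mathcal X_N,M)$. We use three facts from Divol (2021).

- **(D1)** (Lemma 2.3.) Uniformly in $y\in M$ and $t\le\tau/4$, we have $\mu_M(B(y,t))=(1+O(t^2))\,\theta t^d$.
- **(D2)** (Lemma 3.3 and Proposition 3.4.) If $\delta<\tau/8$ and $t>\delta(1+6\delta/\tau)$, then $d_H(\mathrm{Conv}(t),M)\le t^2/\tau$.
- **(D3)** (Proposition 3.9.) For large $N$, $\mathbb P\{\delta>3^{1/d}\ell\}\le C(\log N)^{d-1}N^{-2}$.

Fix $b$ with $3^{1/d}<b<1/\lambda$, and let $N$ be large. By (D3) and Theorem 3(1), we have $\delta\le3^{1/d}\ell$ and $t_\lambda>b\ell$ outside an event of probability at most $p_N$. Then (D2) applies to every $t\ge b\ell$.

Since $M$ is connected, it has a point at distance $5b\ell/\lambda$ from $X_1$. Some $X_j$ lies within $b\ell$ of that point, so $t=\mathrm{rad}\{X_1,X_j\}$ lies in $[2b\ell/\lambda,3b\ell/\lambda]$. For this $t$,

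$$h(t)\le t^2/\tau+\delta\le2b\ell\le\lambda t.$$

Hence $b\ell<t_\lambda\le3b\ell/\lambda$, and (D2) gives $d_H(\widehat M_N,M)\le C\ell^2$. ∎

### A.2 Proof of Theorem 1

Apply Proposition 2, Theorem 2 with $A=\widehat M_N$, and the triangle inequality. Under (4.1), the estimate (3.1) gives $\mathbb P(\mathcal E_N)\ge1-\alpha_N$. ∎

### A.3 Proof of Corollary 1

On $\mathcal E_N$, the last term of (4.2) equals $2C_M\sqrt{\Delta_N}$. The complement contributes at most $L_Kp_N=O(1/N)$ to the expectation. ∎

### A.4 Proof of Theorem 2

Put $s=\kappa^{-1/2}$ and $\varepsilon=s+\Delta/s$. Both laws live on $K$, so their distance is at most $L_K$. We may therefore assume that $\varepsilon$ is below a small fixed constant. In particular, $s\le\varepsilon\le1$ and $\Delta\le\varepsilon s\le r/4$.

**Normal coordinates.** Let $\mathcal U=\{d_M<r/2\}\subset K$. The map $(y,v)\mapsto y+v$, for $y\in M$ and $v$ normal at $y$ with $|v|<r/2$, is a bijection onto $\mathcal U$, and $P_M(y+v)=y$ (Federer, 1959, Theorem 4.8).

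In a local $C^1$ orthonormal normal frame, this map is $(y,v)\mapsto y+\sum_iv_in_i(y)$. Its differential is an isometry plus $\sum_iv_i\,Dn_i=O(|v|)$. By compactness, the change of variables is uniformly

$$dx=(1+O(|v|))\,dv\,\mathrm{Vol}_M(dy).\tag{A.1}$$

**The density.** Consider the following multiple of $\nu_{A,\kappa}$:

$$\widetilde\nu(dx)=Z_M^{-1}(2\pi s^2)^{-q/2}\,\mathbf 1_K(x)\,e^{-g(x)-\Psi_A(x)/(2s^2)}\,dx.$$

The only property of $A$ that we use is $|d_A-d_M|\le\Delta$. Outside $\mathcal U$ it gives $\Psi_A\ge r^2/16$, so

$$\widetilde\nu(K\setminus\mathcal U)\le Cs^{-q}e^{-r^2/(32s^2)}\le Cs^2.$$

Inside $\mathcal U$ it gives $d_A<r$, so $\Psi_A=d_A^2$. Write $x=y+sz$, with $z$ normal at $y$ and $|z|<r/(2s)$. Then $d_A(x)/s$ differs from $|z|$ by at most $\varepsilon\le1$. The derivative of $e^{-t^2/2}$ is $O(e^{-t})$ for $t\ge0$, so the mean value theorem gives

$$e^{-\Psi_A(x)/(2s^2)}=e^{-|z|^2/2}+O(\varepsilon e^{-|z|}).$$

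Since $g$ is Lipschitz on $K$, we also have $e^{-g(x)}=e^{-g(y)}(1+O(s|z|))$. Multiplying these two estimates with (A.1) yields, on $\mathcal U$,

$$\widetilde\nu(dx)=\Big[(2\pi)^{-q/2}e^{-|z|^2/2}+O\big(\varepsilon e^{-|z|/2}\big)\Big]\,dz\,\pi_M(dy).\tag{A.2}$$

By Chebyshev's inequality, the standard Gaussian gives mass $1-O(s^2)$ to $\{|z|<r/(2s)\}$. So the bracket in (A.2) integrates to $1+O(\varepsilon)$ on each fiber, uniformly in $y$. It follows that $\widetilde\nu(K)=1+O(\varepsilon)$, which is at least $1/2$ for small $\varepsilon$.

**The coupling.** Draw $X\sim\nu_{A,\kappa}=\widetilde\nu/\widetilde\nu(K)$. If $X\in\mathcal U$, set $Y=P_M(X)$. Otherwise draw $Y$ independently from $\pi_M$. By the preceding estimates, $Y$ has density $1+O(\varepsilon)$ with respect to $\pi_M$, and

$$\mathbb E|X-Y|^2\le Cs^2\int_{\mathbb R^q}|z|^2e^{-|z|/2}\,dz+CL_K^2s^2\le Cs^2.$$

Lemma 1 and the triangle inequality give $W_2(\nu_{A,\kappa},\pi_M)\le Cs+C\varepsilon\le C_M\varepsilon$. ∎

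### A.5 Proof of Lemma 1

Let $L$ be as in Lemma 2. If $L\varepsilon>1$, any coupling works, with $C=L\,\mathrm{diam}(M)$. Otherwise let $n=\lfloor1/(L\varepsilon)\rfloor$, so that $n\ge1/(2L\varepsilon)$.

The measure $\beta=\pi_M+(\mu-\pi_M)/\varepsilon$ is a probability measure with $\beta\le2\pi_M$. Take its curve $\gamma$ from Lemma 2, and let $\beta_j$ be the law of $\gamma_{j/n}$. Since $nL\varepsilon\le1$, the measure $R=\pi_M-\varepsilon(\beta_1+\dots+\beta_n)$ is nonnegative. Since $\mu-\pi_M=\varepsilon(\beta_0-\beta_n)$,

$$\begin{aligned}\mu&=R+\varepsilon(\beta_0+\beta_1+\dots+\beta_{n-1}),\\ \pi_M&=R+\varepsilon(\beta_1+\beta_2+\dots+\beta_n).\end{aligned}$$

Leave $R$ in place, and move each $\varepsilon\beta_{j-1}$ to $\varepsilon\beta_j$ using the pair $(\gamma_{(j-1)/n},\gamma_{j/n})$. No point moves farther than $L/n\le2L^2\varepsilon$. ∎

### A.6 Proof of Lemma 2

Cover $M$ by open sets $U_1,\dots,U_k$, each with a bi-Lipschitz chart $\phi_i$ onto a ball of $\mathbb R^d$. In each chart, $\pi_M$ is comparable to Lebesgue measure.

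Draw independently $Z\sim\beta$, $Z'\sim\pi_M$, and one point from $\pi_M(\,\cdot\mid U_i\cap U_j)$ for each pair of overlapping charts. Call these random variables *nodes*. Each node has law at most $C\pi_M$.

When two different nodes $V,W$ lie in $U_i$, join them by the $C$-Lipschitz *segment*

$$[V,W]^i_t=\phi_i^{-1}\big((1-t)\phi_i(V)+t\phi_i(W)\big),\qquad0\le t\le1.$$

For every $t$ and every Borel set $E\subseteq M$,

$$\mathbb P\{V,W\in U_i,\ [V,W]^i_t\in E\}\le C\pi_M(E).\tag{A.3}$$

To see this, assume by symmetry that $t\le1/2$, and condition on $W$. The event forces $\phi_i(V)$ into a translate of $(1-t)^{-1}\phi_i(E\cap U_i)$. This set has at most $2^d$ times the Lebesgue measure of $\phi_i(E\cap U_i)$. Since $V$ is independent of $W$ and has bounded density, (A.3) follows.

As $M$ is connected, any two charts are linked by a chain of distinct charts in which neighbors overlap. Fix one such chain for each ordered pair. Take the chain from the first chart containing $Z$ to the first chart containing $Z'$. Passing through the nodes of its overlaps joins $Z$ to $Z'$ by at most $k$ segments. Let $\gamma$ traverse each segment in time $1/k$ and then wait at $Z'$.

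This curve is $Ck$-Lipschitz and has the required endpoints. At a fixed time $t$, it is either at $Z'$ or at the deterministic parameter $kt-\lfloor kt\rfloor$ of some segment. The number of possible segments depends only on the cover. Summing (A.3) over all of them gives $\mathrm{law}(\gamma_t)\le C\pi_M$. No constant depends on $\beta$. ∎

### A.7 Proof of Proposition 2

This is the classical Doeblin argument, as in [BB]. For $x,y\in K$, the expression

$$f(x)\,q_\sigma(y-x)\min\{1,f(y)/f(x)\}=q_\sigma(y-x)\min\{f(x),f(y)\}$$

is symmetric, so $\widehat\nu_{N,\kappa}$ is invariant. The bounds $|x-y|\le L_K$ and $0\le\Psi_{\widehat M_N}\le\chi(4r^2)$ give

$$P_{N,\kappa}(x,\cdot)\ge\underline\varepsilon_{\kappa,\sigma}\,\mathrm{Unif}(K),\qquad x\in K.$$

Start two copies of the chain from $\rho$ and $\widehat\nu_{N,\kappa}$. Couple them so that at each step, with probability $\underline\varepsilon_{\kappa,\sigma}$, both jump to the same uniform point and stay together afterwards. At time $m$ they differ with probability at most $(1-\underline\varepsilon_{\kappa,\sigma})^m$, and by at most $L_K$. This proves the bound. Taking $\rho$ invariant and letting $m\to\infty$ proves uniqueness. ∎

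### A.8 Proof of Theorem 3

We use (D1) and the following consequence of Taylor's formula on the compact $C^2$ manifold $M$. The midpoint of a chord of length $O(u)$, and the endpoint of a tangent vector of length $O(u)$, lie within $O(u^2)$ of $M$. Hence, for fixed $\eta>0$ and small $u$, the ball of radius $\eta u$ about such a point has $\mu_M$-mass at least $cu^d$.

**Part I. The upper bound.** Let $k=4$ if $\lambda\le1/2$, and $k=3$ otherwise. Fix $\eta>0$ with $\lambda+4\eta\le1$ and $(\lambda+\eta)b<1$. The event $\{t_\lambda\le b\ell\}$ is the union of the events

$$F_u=\{(1-\eta)u<t_\lambda\le u\},\qquad u=b\ell(1-\eta)^j,\quad j\ge0.$$

*Step 1: almost surely on $F_u$, some $k$ observations have diameter at most $4u$.* Write $t=t_\lambda=\mathrm{rad}(S)$, and let $o$ be the center of the smallest ball containing $S$. This center lies in the convex hull of the points of $S$ on the boundary sphere. So there are at least two such points. Since $h(t)\le\lambda t$, there is a third observation $p$ within $\lambda t$ of $o$.

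Suppose that $\lambda\le1/2$ and that $\overline B(o,2t)$ contains no fourth observation. Then the two boundary points are antipodal. The open middle half of the segment between them is farther than $t/2$ from every observation other than $p$. It therefore lies within $t/2$ of $p$. As its length is $t$, this forces $p=o$. But almost surely no observation is the midpoint of two others.

*Step 2: a pattern that excludes $F_u$.* By (D1), we can choose at least $cu^{-d}$ disjoint *cells* $B(y_i,u)$, with $y_i\in M$ and total $\mu_M$-mass at most $1/2$. Let $e_i$ be a unit tangent vector at $y_i$. The $i$th cell contains the three disjoint balls

$$B_i^\pm=B\big(y_i\pm(1-2\eta)ue_i,\ \eta u\big),\qquad B_i^0=B\big(y_i,(\lambda+\eta)u\big).$$

Call the cell *hollow* if both $B_i^\pm$ contain observations and $B_i^0$ contains none. A hollow cell contains a pair of radius less than $(1-\eta)u$ whose midpoint is farther than $\lambda u$ from every observation. So no cell is hollow on $F_u$.

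*Step 3: the probability that no cell is hollow.* Condition on $k$ specified observations, and discard the at most $k$ cells containing them. Put $n=N-k$ and $x=N^2u^d$.

Suppose first that the number of other observations is Poisson with mean $n$. The remaining cells are then hollow independently, with probabilities at least

$$(1-e^{-cNu^d})^2\,e^{-N\mu_M(B_i^0)}.$$

If $Nu^d\le1$, these probabilities sum to at least $cx$. If $Nu^d>1$, fix $\zeta$ with $((\lambda+\eta)b)^d<\zeta<1$. By (D1), the sum is then at least $cN^{1-\zeta}/\log N$, while $x\le CN\log N$. In both cases, the probability that no remaining cell is hollow is at most $C\min\{1,x^{-k}\}$.

The same bound holds for exactly $n$ observations. Indeed, the event depends only on the observations in the remaining cells, which have total mass $w\le1/2$. Given their number $j$, these observations have the same law in both models. By Stirling's formula,

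$$\frac{\mathbb P\{\mathrm{Bin}(n,w)=j\}}{\mathbb P\{\mathrm{Poi}(nw)=j\}}=\frac{\mathbb P\{\mathrm{Poi}(n(1-w))=n-j\}}{\mathbb P\{\mathrm{Poi}(n)=n\}}\le C.$$

*Step 4: summation.* A specified $k$-tuple has diameter at most $4u$ with probability $O(u^{d(k-1)})$. A union bound over tuples gives

$$\mathbb P(F_u)\le CN^ku^{d(k-1)}\min\{1,x^{-k}\}=CN^{2-k}\min\{x^{k-1},x^{-1}\}.$$

The values of $x$ form a geometric progression, so the sum over $u$ is $O(N^{2-k})$.

**Part II. The lower bound.** Let $\lambda>1/2$ and $\eta=(\lambda-1/2)/4$. Define $u$ by $u^d=c_0N^{-2}$, for a small constant $c_0$. Consider the event on which:

- $t=|X_1-X_2|/2$ lies in $[u/2,u]$;
- $X_3$ is within $\eta u$ of the midpoint of $X_1$ and $X_2$;
- every pair of observations not contained in this triple is more than $2u$ apart.

The first two conditions have probability at least $cu^{2d}$. Given $X_1,X_2,X_3$, the third fails with probability at most $CN^2u^d$, which is at most $1/2$ for small $c_0$. The corresponding events for different triples of indices are disjoint. Their union therefore has probability at least $c\binom N3u^{2d}\ge c'/N$.

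On the displayed event, $\mathrm{Conv}(t)$ is contained in the union of $\mathcal X_N$ and the triangle $X_1X_2X_3$. Each point of the triangle is within $\eta u$ of the segment $[X_1,X_2]$. Each point of that segment is within $t/2$ of an endpoint or of the midpoint. Hence

$$h(t)\le t/2+2\eta u\le\lambda t.$$

So $t_\lambda\le t$, and $\widehat M_N$ lies within distance $u$ of $\mathcal X_N$. By (D1), some point of $M$ is at distance at least $cN^{-1/d}$ from all $N$ observations. Since $u=O(N^{-2/d})$, we obtain $d_H(\widehat M_N,M)\ge cN^{-1/d}/2$ for large $N$. ∎
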